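# Inversion of Kernel Operators with Incommensurate Shifts in Coupled Differential-Functional Equations and a Necessary and Sufficient Synthesis Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inversion formulas used in Lyapunov-Krasovskii synthesis require the non-integral part of the kernel operator to be a multiplier. This article inverts self-adjoint kernel operators in which that part has finitely many shifts, possibly incommensurate. For separable kernels, the inverse is expressed through one matrix inverse and an absolutely convergent series of shifts. If the shifts have rational rank $d\ge1$, accuracy $\delta$ is reached with $O(\log^{d-1}(1/\delta))$ shifts, and this order is optimal in the worst case. For linear coupled differential-functional equations with finitely many known constant delays and inputs in both equations, a convex inequality in such an operator is necessary and sufficient for exponential stabilizability in the $L^2$ norm. The inverse gives the controller. The shifts are needed: for some stabilizable systems the inequality has no solution of multiplier type, however the delay intervals are subdivided.

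## 1. Introduction

Complete quadratic Lyapunov-Krasovskii functionals turn the stability analysis of delay systems into a convex problem (Gu, 1997; Peet et al., 2009). The coupled differential-functional form is a convenient setting, since it covers retarded and neutral systems and gives each delay its own channel (Gu, 2010).

Synthesis becomes convex only when it is written in terms of the inverse of the operator that defines the functional. An operator must therefore be inverted to recover the controller. Miao, Peet and Gu (2017) gave an algebraic inverse for separable operators with one delay, assuming that certain auxiliary matrices are invertible, and derived a sufficient condition for stabilization. Peet (2020) extended the formula to several delays. Shivakumar et al. (2022) treated semi-separable kernels, whose inversion goes back to Gohberg and Kaashoek (1984). Jagt and Peet (2024) treated a class of operators in two variables.

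None of these operators has a term that couples $\phi(s)$ directly to $\phi(s+\tau)$. Such terms do occur in the functionals of difference equations (Rocha Campos et al., 2018). For commensurate delays they can be removed by cutting the delay interval into pieces. We show that this device fails for incommensurate delays, and we invert the operator with the shifts left in place.

Consider the system
$$\dot x(t)=Ax(t)+Bv(t)+\int A_1(\theta)y_t(\theta)\,d\theta+Fu(t),\tag{1}$$
$$y(t)=Cx(t)+Dv(t)+Gu(t).\tag{2}$$
Here $x(t)\in\mathbb R^n$, $y=\operatorname{col}(y_1,\dots,y_N)$ with $y_i(t)\in\mathbb R^{m_i}$, and $v(t)=\operatorname{col}(y_i(t-r_i))$. The history $y_t$ consists of the functions $y_i(t+\theta)$, $-r_i\le\theta<0$. The delays $r_i>0$ are fixed, $A_1$ is bounded and measurable, and $D$ is arbitrary. Input delays can be modeled through $G$.

The idea of the synthesis is taken from finite dimensions, where $P>0$ and $AP+PA^T<FF^T$ imply that $u=-F^TP^{-1}x$ stabilizes $\dot x=Ax+Fu$ (Boyd et al., 1994). We carry it over to (1)–(2) as follows.

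- Theorem 3 inverts kernel operators with finitely many shifts. Theorem 4 shows that its bound on the number of shifts in an approximate inverse has the optimal order.
- Theorem 6 shows that the corresponding operator inequality is feasible exactly when (1)–(2) is stabilizable, and gives the controller. The operator need not preserve the domain of the generator.
- Theorem 7 decides, for $G=0$ and rationally independent delays, when the inequality has a solution to which the earlier formulas apply after subdivision.

Several ingredients are known. The finite-rank step of the inversion is of Woodbury type. Summability of the inverse of a difference operator is a form of Wiener's lemma (Kurbatov, 1999), and our decay estimate uses the polynomial approximation idea of Demko et al. (1984). Lemma 1 is a standard property of weighted shifts (Antonevich and Lebedev, 1994). That finite cost yields an abstract Riccati feedback is classical (Flandoli et al., 1988). Hale and Verduyn Lunel (2002) and Braun et al. (2026) stabilize neutral and integral difference equations by frequency-domain methods. What Theorem 6 adds is that finitely parameterized operators with an explicit inverse always suffice.

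## 2. Preliminaries

Let $m=\sum m_i$, $r=\max r_i$ and $\Lambda=\mathbb Zr_1+\dots+\mathbb Zr_N$. The state $z(t)=(x(t),y_t)$ lies in
$$\mathcal H=\mathbb R^n\times L,\qquad L=\prod_iL^2([-r_i,0);\mathbb R^{m_i}),$$
with the usual inner product. Elements of $L$ are extended by zero to $\mathbb R$, and $E(s)=\operatorname{diag}(1_{[-r_i,0)}(s)I_{m_i})$. Continuity, membership of $H^1$, derivatives and endpoint values are understood channel by channel on $[-r_i,0]$. We write $\phi(-\mathbf r)=\operatorname{col}(\phi_i(-r_i))$. The letter $c$ denotes positive constants that may change from line to line.

The solution of (1)–(2) is $z(t)=\mathcal T(t)z(0)+\Phi_tu$, where $\mathcal T$ is a $C_0$-semigroup and $\Phi_t:L^2(0,t)\to\mathcal H$ is bounded. Call a pair $(z,u)$, with $z=(\psi,\phi)$ and $u$ a vector, *admissible* if $\phi\in H^1$ and $\phi(0)=C\psi+D\phi(-\mathbf r)+Gu$. For such a pair put
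$$\mathcal G(z,u)=\Big(A\psi+B\phi(-\mathbf r)+\int A_1\phi+Fu,\ \ \phi'\Big).$$
The generator of $\mathcal T$ is $\mathcal Az=\mathcal G(z,0)$. Its adjoint has domain
$$X_*=\{\zeta=(\xi,\chi):\ \chi\in H^1,\ \chi(-\mathbf r)=B^T\xi+D^T\chi(0)\}.$$
On $X_*$, the adjoint and the dual input operator are
$$\mathcal A^*\zeta=\big(A^T\xi+C^T\chi(0),\ A_1^T\xi-\chi'\big),\qquad \mathcal B^*\zeta=F^T\xi+G^T\chi(0).$$
For admissible $(z,u)$ and $\zeta\in X_*$, integration by parts gives
$$\langle\mathcal G(z,u),\zeta\rangle=\langle z,\mathcal A^*\zeta\rangle+u^T\mathcal B^*\zeta.\tag{3}$$
Consequently $(\Phi_t^*\zeta)(\sigma)=\mathcal B^*\mathcal T(t-\sigma)^*\zeta$ for $\zeta\in X_*$.

A function is *regulated* if it is a uniform limit of step functions. It then has one-sided limits, and we take it right-continuous. A *shift operator* has the form
$$(\mathcal S\phi)(s)=\sum_\tau S_\tau(s)\phi(s+\tau),\qquad |\mathcal S|_1:=\sum_\tau\|S_\tau\|_\infty<\infty,$$
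with regulated coefficients satisfying $S_\tau(s)=E(s)S_\tau(s)E(s+\tau)$. Its *shifts* are the $\tau$ with $S_\tau\ne0$, so they satisfy $|\tau|<r$. The operator is *finite* if it has finitely many shifts, and is a multiplier if its only shift is $0$. Its *rational rank* is the dimension of the span of its shifts over $\mathbb Q$.

We use the same terms for maps between $L^2$ spaces on other bounded intervals. Shift operators are closed under sums, products and adjoints, and $|\mathcal S|_1$ bounds the norm of $\mathcal S$ on every $L^p$.

A *kernel operator* on $\mathcal H$ is
$$\mathcal P\begin{bmatrix}\psi\\ \phi\end{bmatrix}=\begin{bmatrix}P\psi+\int Q(\theta)\phi(\theta)\,d\theta\\[2pt] Q^T(s)\psi+(\mathcal S\phi)(s)+\int R(s,\theta)\phi(\theta)\,d\theta\end{bmatrix},\tag{4}$$
where $P=P^T$, the functions $Q$ and $R(s,\theta)=R^T(\theta,s)$ are bounded and measurable, and the *shift part* $\mathcal S$ is a self-adjoint shift operator. Thus $\mathcal P$ is self-adjoint and $\mathcal P-\operatorname{diag}(0,\mathcal S)$ is compact.

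**Lemma 1.** Let $\mathcal S$ be a self-adjoint shift operator.

(a) $\|S_\tau\|_\infty\le\|\mathcal S\|$ for every $\tau$. If $\mathcal S\ge0$, then $S_0(s)\ge0$.

(b) If $\operatorname{diag}(0,\mathcal S)+\mathcal C\ge0$ for a compact operator $\mathcal C$, then $\mathcal S\ge0$.

*Proof.* Complexify, and conjugate $\mathcal S$ by multiplication by $e^{\mathrm i\omega s}$. The result $\mathcal S^\omega$ is unitarily equivalent to $\mathcal S$ and has coefficients $e^{\mathrm i\omega\tau}S_\tau$. As $\Omega\to\infty$, the mean $\Omega^{-1}\int_0^\Omega e^{-\mathrm i\omega\tau}\mathcal S^\omega d\omega$ converges in norm to the term of $\mathcal S$ with shift $\tau$. That term has norm $\|S_\tau\|_\infty$, which proves (a).

By Dirichlet's approximation theorem and a diagonal argument, there are $\omega_k\to\infty$ with $e^{\mathrm i\omega_k\tau}\to1$ for every shift $\tau$. Then $\mathcal S^{\omega_k}\to\mathcal S$ in norm. The vectors $(0,e^{\mathrm i\omega_ks}\phi)$ tend weakly to zero, so their images under $\mathcal C$ tend to zero. Testing the hypothesis on them proves (b). ∎

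Let $y_t=\mathcal T_0(t)y_0+\Phi_{0,t}u$ be the solution of the difference equation $y=Dv+Gu$.

**Lemma 2.** $\mathcal T_0(t)$ and $\Phi_{0,t}$ are finite shift operators with step coefficients, and their shifts lie in $\Lambda$ if $t\in\Lambda$. The operators $\mathcal T(t)-\operatorname{diag}(0,\mathcal T_0(t))$ and $\Phi_t-\operatorname{col}(0,\Phi_{0,t})$ are compact.

*Proof.* The first statement follows by the method of steps. The two differences are bounded linear functions of $x(t)\in\mathbb R^n$ and $x\in L^2(0,t)$. The map $(z(0),u)\mapsto x$ is bounded into $H^1(0,t)$, and hence compact into $L^2(0,t)$. ∎

## 3. Inverse Operator

**Definition 1.** As in Miao et al. (2017), the operator (4) is *separable* if
$$Q(s)=HZ(s),\qquad R(s,\theta)=Z^T(s)\Gamma Z(\theta)$$
for constant matrices $H$ and $\Gamma=\Gamma^T$ and a regulated matrix function $Z=ZE$.

**Theorem 3.** Let $\mathcal P$ be a kernel operator whose shift part $\mathcal S$ is finite and has rational rank at most $d$, where $d\ge1$.

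(a) If $\mathcal P$ is invertible, then so is $\mathcal S$. Whenever $\mathcal S$ is invertible, $\hat{\mathcal S}=\mathcal S^{-1}$ is a shift operator. With $b=\|\mathcal S\|$ and $q=1-(b\|\mathcal S^{-1}\|)^{-2}<1$, the operator
$$\hat{\mathcal S}^{(\ell)}=b^{-2}\sum_{k=0}^{\ell-1}\mathcal S(I-b^{-2}\mathcal S^2)^k$$
has at most $c\,\ell^{d-1}$ shifts, and
$$|\hat{\mathcal S}-\hat{\mathcal S}^{(\ell)}|_1\le c\,\ell^{d-1}q^\ell,\tag{5}$$
where $c$ does not depend on $\ell\ge1$.

(b) Let $\mathcal P$ be separable and $\mathcal S$ invertible. Define $\hat Z^T=\hat{\mathcal S}Z^T$ column by column, and put
$$K=\int Z(s)\hat Z^T(s)\,ds,\qquad M=\begin{bmatrix}P&H\\ KH^T&I+K\Gamma\end{bmatrix}.$$
Then $\mathcal P$ is invertible if and only if $M$ is. In that case, let $J_{ij}$ be the blocks of $M^{-1}$. The inverse $\mathcal P^{-1}$ is the kernel operator with shift part $\hat{\mathcal S}$ and
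$$\hat P=J_{11},\qquad \hat Q(s)=J_{12}\hat Z(s),\qquad \hat R(s,\theta)=-\hat Z^T(s)\,(H^TJ_{12}+\Gamma J_{22})\,\hat Z(\theta).\tag{6}$$

(c) If $\mathcal P$ is invertible, separable or not, then $\mathcal P^{-1}$ is a kernel operator with shift part $\hat{\mathcal S}$.

*Proof.* (a) If $\mathcal P^2\ge a^2I$ with $a>0$, Lemma 1(b) gives $\mathcal S^2\ge a^2I$, so $\mathcal S$ is invertible.

Now let $\mathcal S$ be invertible and put $\mathcal N_k=b^{-2}\mathcal S(I-b^{-2}\mathcal S^2)^k$. By the spectral theorem, $\|\mathcal N_k\|\le q^k/b$ and $\sum_k\mathcal N_k=\mathcal S^{-1}$. Every shift of $\mathcal N_0,\dots,\mathcal N_k$ is a sum of at most $2k+1$ shifts of $\mathcal S$ and lies in $(-r,r)$.

The shifts of $\mathcal S$ generate a free abelian group of rank at most $d$. In a basis of this group, such a sum has integer coordinates of size at most $c(k+1)$. Once all coordinates but one are fixed, the constraint $|\tau|<r$ leaves a bounded number of values for the last. Hence at most $c(k+1)^{d-1}$ shifts occur. Lemma 1(a) now gives
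$$|\mathcal N_k|_1\le c(k+1)^{d-1}q^k.$$
The series therefore converges in $|\cdot|_1$, and summing its tail gives (5).

(b) Suppose $\mathcal P(\psi,\phi)=(\psi_1,\phi_1)$ and put $w=\int Z\phi$. The second row of (4) is equivalent to
$$\phi=\hat{\mathcal S}\phi_1-\hat Z^T(H^T\psi+\Gamma w).\tag{7}$$
Multiply by $Z$, integrate, and use the self-adjointness of $\hat{\mathcal S}$. Together with the first row, this gives
$$M\begin{bmatrix}\psi\\ w\end{bmatrix}=\begin{bmatrix}\psi_1\\ \int\hat Z\phi_1\end{bmatrix}.\tag{8}$$
Conversely, if $(\psi,w)$ solves (8) and $\phi$ is defined by (7), then $\int Z\phi=w$ and $\mathcal P(\psi,\phi)=(\psi_1,\phi_1)$. The solutions of the two equations are thus in bijection. A singular $M$ gives $\mathcal P$ a nontrivial null space, and an invertible $M$ makes $\mathcal P$ bijective.

Solving (8) and substituting in (7) yields $\hat P$, $\hat Q$ and $\hat R$. The lower left block is $\hat Q^T$ because $\mathcal P^{-1}$ is self-adjoint.

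(c) Put $\mathcal D=\operatorname{diag}(I,\mathcal S)$ and $\mathcal C=\mathcal P-\mathcal D$. Then
$$\mathcal P^{-1}=\mathcal D^{-1}-\mathcal D^{-1}(\mathcal C-\mathcal C\mathcal P^{-1}\mathcal C)\mathcal D^{-1}.\tag{9}$$
By (a), $\mathcal D^{-1}$ is bounded on $\mathbb R^n\times L^1$ and on $\mathbb R^n\times L^\infty$. The operator $\mathcal C$ maps the first space into the second, and so does $\mathcal C\mathcal P^{-1}\mathcal C$, since $L^\infty\subset L^2\subset L^1$. A bounded map from $L^1$ to $L^\infty$ is an integral operator with bounded kernel, which proves (c). ∎

When $\mathcal S$ is a multiplier, block elimination in $M$ recovers the formula of Miao et al. (2017), up to their weighting of the inner product. Neither $P$ nor $I+K\Gamma$ has to be invertible here. For a general kernel, one may approximate $Q,R$ in $L^2$ by separable kernels and use (6) for the inner factor $\mathcal P^{-1}$ in (9). The resulting kernels converge in $L^\infty$, by the mapping properties just used.

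By (5), $O(\log^{d-1}(1/\delta))$ shifts approximate the inverse within $\delta$. No other method improves this order in general.

**Theorem 4.** Take one scalar channel, $d\ge2$, rationally independent $\tau_1,\dots,\tau_d\in(0,r/2]$, and $0<\kappa<1/(2d)$. Let $\mathcal P$ be an invertible kernel operator with
$$(\mathcal S\phi)(s)=\phi(s)-\kappa\sum_{j=1}^d\big[\phi(s+\tau_j)+\phi(s-\tau_j)\big],\qquad -r\le s<0.$$
For small $\delta$, every kernel operator within $\delta$ of $\mathcal P^{-1}$ in operator norm has at least $c\log^{d-1}(1/\delta)$ shifts.

*Proof.* By Lemma 1(b), the shift part of such an operator is within $\delta$ of $\hat{\mathcal S}$. By Lemma 1(a), it contains every $\tau$ with $\|\hat S_\tau\|_\infty>\delta$.

Let $\tau=\sum k_j\tau_j$ with $k\in\mathbb Z^d$, and let $s,s+\tau\in[-r,0)$. The $|k|_1$ signed steps from $s$ to $s+\tau$ can be ordered so that the path stays in $[-r,0)$. While steps of both signs remain, move right from the left half of the interval and left from the right half. After that, the path runs monotonically to $s+\tau$.

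All terms of $\hat{\mathcal S}=\sum_j(I-\mathcal S)^j$ have nonnegative coefficients, so this path gives $\hat S_\tau(s)\ge\kappa^{|k|_1}$. For any $k_1,\dots,k_{d-1}$, some $k_d$ with $|k_d|\le c\sum_{j<d}|k_j|$ makes $|\tau|<r$. Hence at least $c\ell^{d-1}$ distinct $\tau$ satisfy $\|\hat S_\tau\|_\infty\ge\kappa^\ell$. Take the largest $\ell$ with $\kappa^\ell>\delta$. ∎

In the synthesis, the following boundary property takes the place of domain invariance.

**Lemma 5.** Let $\mathcal P$ be separable and invertible, with finite shift part. If $\phi$ is continuous and $(\xi,\chi)=\mathcal P^{-1}(\psi,\phi)$, then $\chi$ has the left limit
$$\chi(0^-)=\hat Q^T(0^-)\psi+\sum_{\tau\le0}\hat S_\tau(0^-)\phi(\tau)+\int\hat R(0^-,\theta)\phi(\theta)\,d\theta.$$
The limit is uniform over any set of $(\psi,\phi)$ that is compact in the supremum norm.

*Proof.* The function $\hat Z$ is regulated, which settles the terms in $\hat Q$ and $\hat R$. Since $|\hat{\mathcal S}|_1<\infty$, it suffices to treat each shift separately. A term with $\tau>0$ vanishes for $s$ near $0$. The $i$th block column of $\hat S_\tau$ vanishes if $\tau\le-r_i$. If $-r_i<\tau\le0$, then $\phi_i(s+\tau)\to\phi_i(\tau)$ as $s\uparrow0$, uniformly by equicontinuity. ∎

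## 4. Controller Synthesis

The synthesis condition asks for $\varepsilon>0$ and a kernel operator $\mathcal P$ with
$$\mathcal P\ge\varepsilon I,\qquad 2\langle\mathcal P\zeta,\mathcal A^*\zeta\rangle+\varepsilon\|\zeta\|^2\le|\mathcal B^*\zeta|^2\quad\text{for all }\zeta\in X_*.\tag{10}$$
It is affine in $(\mathcal P,\varepsilon)$. For separable $\mathcal P$ with finite shift part, Lemma 5 gives a meaning to $u=-\mathcal B^*\mathcal P^{-1}z$, namely
$$u(t)=K_0x(t)+\sum_{\tau\le0}K_{1,\tau}\,y(t+\tau)+\int K_2(\theta)y_t(\theta)\,d\theta,\tag{11}$$
where
$$K_0=-F^T\hat P-G^T\hat Q^T(0^-),\quad K_{1,\tau}=-G^T\hat S_\tau(0^-),\quad K_2(\theta)=-F^T\hat Q(\theta)-G^T\hat R(0^-,\theta).$$
The term $\tau=0$ contains $u(t)$ through (2). Under (10), Lemma 1 gives $I+G^T\hat S_0(0^-)G\ge I$, so (11) can be solved for $u(t)$.

**Theorem 6.** The following statements about (1)–(2) are equivalent.

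(i) For every $z(0)\in\mathcal H$ there is $u\in L^2(0,\infty)$ such that $z\in L^2(0,\infty;\mathcal H)$.

(ii) Condition (10) has a separable solution with finite shift part.

(iii) Condition (10) has a separable solution with finitely many shifts, all in $\Lambda$, with piecewise affine $S_\tau$, and with $Z$ polynomial on each channel.

For every solution as in (ii), the controller (11) makes the closed loop exponentially stable in $\mathcal H$. This remains true when terms with $\tau<0$ are deleted, provided the sum of their norms $\|K_{1,\tau}\|$ is small enough. In particular, finitely many point delays suffice.

*Proof.* Clearly (iii) implies (ii).

**From (ii) to stability and (i).** Let $\alpha=\varepsilon/\|\mathcal P\|$. Integrating (10) along $\mathcal T(t)^*\zeta$ and using the density of $X_*$ gives
$$\mathcal T(h)\mathcal P\mathcal T(h)^*\le e^{-\alpha h}\mathcal P+\Phi_h\Phi_h^*,\qquad h>0.\tag{12}$$

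Apply (11) with terms of total norm $\delta\ge0$ deleted. After solving for $u$, the closed loop is
$$\dot x=A_cx+\int d\mu_1(\theta)\,y(t+\theta),\qquad y=C_cx+\int d\mu_2(\theta)\,y(t+\theta),$$
with finite matrix measures on $[-r,0)$. Since $|\mu_2|([-h,0))\to0$, a contraction argument on short intervals shows that these equations define a $C_0$-semigroup on $\mathcal H$. It also shows that continuous data satisfying the second equation at $t=0$ give continuous $y$ and $u$. Such data are dense, because that equation can be met by adding a narrow hat function of bounded height at $\theta=0$.

Fix such a solution and put
$$V(t)=\langle z(t),\mathcal P^{-1}z(t)\rangle,\qquad e(t)=u(t)+\mathcal B^*\mathcal P^{-1}z(t).$$
Let $w=(\xi,\chi)=\mathcal P^{-1}z(t+h)$ and $u^t=u(t+\cdot)|_{(0,h)}$. By the Cauchy-Schwarz inequality and (12),
$$\begin{aligned}2V(t+h)&=2\langle\mathcal T(h)^*w,z(t)\rangle+2\langle\Phi_h^*w,u^t\rangle\\ &\le\langle\mathcal P\mathcal T(h)^*w,\mathcal T(h)^*w\rangle+V(t)+2\langle\Phi_h^*w,u^t\rangle\\ &\le e^{-\alpha h}V(t+h)+V(t)+\|\Phi_h^*w+u^t\|^2.\end{aligned}\tag{13}$$

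For $h<\min r_i$, the response of (1)–(2) to an input $\tilde u$ from the zero state has $v=0$ and $|x|\le c\|\tilde u\|_{L^1}$ on $[0,h]$. Moreover $x(h)=F\int_0^h\tilde u+O(h\|\tilde u\|_{L^1})$. Pairing this response with $w$ gives
$$\big|(\Phi_h^*w)(\sigma)-F^T\xi-G^T\chi(\sigma-h)\big|\le c\sqrt h\,\|w\|\quad\text{for a.e. }\sigma\in(0,h).$$
By Lemma 5, $\Phi_h^*w+u^t$ therefore tends to $e(t)$ uniformly on $(0,h)$ as $h\to0$. By (13), the upper right Dini derivative of $V$ is at most $-\alpha V+|e|^2$. Both $V$ and $e$ are continuous, so
$$V(T)+\alpha\int_0^TV\le V(0)+\int_0^T|e|^2.$$
The signal $-e$ is the sum of the deleted terms. Hence
$$\int_0^T|e|^2\le\delta^2\sum_i\int_{-r_i}^T|y_i|^2\le c\delta^2\Big(V(0)+V(T)+\int_0^TV\Big),$$
with $c$ independent of $T$ and $\delta$.

For small $\delta$ we obtain $\int_0^\infty\|z\|^2\le c\|z(0)\|^2$, and by density this holds for all initial states. A $C_0$-semigroup on a Hilbert space whose orbits are all square integrable is exponentially stable (Datko, 1970). Finally, $y$ and $u$ are square integrable, so (i) holds.

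**From (i) to (iii).** The construction has four steps.

*Step 1: an open-loop control with finitely many shifts.* We first derive a weak observability inequality of the kind used by Trélat et al. (2020). The triples $(z(0),u,z)$ with $u,z\in L^2$ form a Hilbert space, which by (i) projects onto $\mathcal H$. By the open mapping theorem, every $z_0$ has a control with $\|u\|_{L^2}+\|z\|_{L^2}\le c\|z_0\|$. Well-posedness on intervals of length one then gives $\sup_t\|z(t)\|\le c\|z_0\|$.

At some time in $[0,T]$ the state has norm at most $c\|z_0\|/\sqrt T$. Restart the construction at that time. For a fixed large $T\in\Lambda$, every $z_0$ thus has a control with $\|u\|\le c\|z_0\|$ and $\|z(T)\|\le\|z_0\|/4$. From
$$\langle z_0,\mathcal T(T)^*\zeta\rangle=\langle z(T),\zeta\rangle-\langle u,\Phi_T^*\zeta\rangle$$
we get $\|\mathcal T(T)^*\zeta\|\le\frac14\|\zeta\|+c\|\Phi_T^*\zeta\|$. Square this and apply Lemmas 1(b) and 2. With $\mathcal T_0=\mathcal T_0(T)$, $\Phi_0=\Phi_{0,T}$ and some $\lambda>0$,
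$$\mathcal T_0\mathcal T_0^*\le\tfrac18\mathcal N,\qquad \mathcal N=I+\lambda\Phi_0\Phi_0^*.$$
The operator $\mathcal L=-\lambda\Phi_0^*\mathcal N^{-1}\mathcal T_0$ gives $\mathcal T_0+\Phi_0\mathcal L=\mathcal N^{-1}\mathcal T_0$, which has norm at most $1/\sqrt8$. Replace $\mathcal N^{-1}$ in $\mathcal L$ by a sufficiently close polynomial in $\mathcal N$. Then $\mathcal L$ is a finite shift operator with step coefficients and shifts in $\Lambda$, and
$$\|\mathcal T_0+\Phi_0\mathcal L\|\le\tfrac12.$$

*Step 2: the shift part.* Write $(\mathcal L\phi)(t)=\sum_gU_g(t-g)\phi(t-g)$. For $\theta\in[-r,0)$ and $g\in\Lambda$, set $Y_0(\theta)=E(\theta)$ and, recursively,
$$Y_g(\theta)=D\tilde Y_g(\theta)+GU_g(\theta)\qquad\text{if }0\le\theta+g<T,\tag{14}$$
where the $i$th block row of $\tilde Y_g$ is that of $Y_{g-r_i}$. In all other cases set $Y_g(\theta)=0$. These are step functions, and only finitely many are nonzero.

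The solution of $y=Dv+G\mathcal L\phi$ with $y_0=\phi$ is $y(t)=\sum_gY_g(t-g)\phi(t-g)$ for $t<T$. Put $\mathcal X(t)\phi=y_t$. Then $\mathcal X(0)=I$, $\|\mathcal X(T)\|\le\frac12$, and
$$a(t,\theta):=(\mathcal X(t)^*\chi)(\theta)=\sum_gY_g^T(\theta)\chi(\theta+g-t).$$
The operator $\mathcal S_0=\int_0^T\mathcal X(t)\mathcal X(t)^*dt\ge0$ is a finite shift operator with shifts in $\Lambda$. Its coefficients
$$E(s)\sum_g\int_0^TY_g(s+t-g)Y_{g+\tau}^T(s+t-g)\,dt\;E(s+\tau)$$
are piecewise affine.

Let $\chi\in H^1$, and put
$$f=\chi(-\mathbf r)-D^T\chi(0),\qquad \beta^2=|G^T\chi(0)|^2+|f|^2.$$
For fixed $\theta$, the function $a(\cdot,\theta)$ is piecewise $H^1$, with derivative $-(\mathcal X(t)^*\chi')(\theta)$. It jumps when an argument of $\chi$ enters or leaves its interval. By (14), the jump at $t=\theta+g\in(0,T)$ is
$$j_g=Y_g^T\chi(0)-\tilde Y_g^T\chi(-\mathbf r)=U_g^TG^T\chi(0)-\tilde Y_g^Tf,$$
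so $|j_g|\le c\beta$.

The left limit $a_g^-$ at that time involves $\chi$ only at the points $g'-g$, which do not depend on $\theta$. Let $\Pi$ be a finite set of pairs $(i,p)$, with $p\in(-r_i,0]$, that contains all such points and all $(i,0)$. Put $\nu^2=\sum_\Pi|\chi_i(p)|^2$. Since $\chi(-\mathbf r)=D^T\chi(0)+f$, we have $|a_g^-|\le c(\nu+\beta)$. Integrating the change of $|a|^2$ over $t$ and $\theta$ gives
$$\|\mathcal X(T)^*\chi\|^2-\|\chi\|^2=-2\langle\mathcal S_0\chi,\chi'\rangle+\int\sum_g\big(2j_g^Ta_g^-+|j_g|^2\big)\,d\theta.$$
Therefore
$$-2\langle\mathcal S_0\chi,\chi'\rangle\le-\tfrac34\|\chi\|^2+c(\nu+\beta)\beta.$$

Let $\mathcal M\ge0$ multiply channel $i$ by $\sum_{p:(i,p)\in\Pi}\frac{s+r_i}{p+r_i}1_{\{s<p\}}$. Integration by parts gives
$$-2\langle\mathcal M\chi,\chi'\rangle\le-\nu^2+c\|\chi\|^2,\qquad -2\langle\chi,\chi'\rangle\le c(\nu^2+\beta^2).$$
Choose $\varepsilon_1>0$ small, and then $\varepsilon_2>0$ much smaller. By Young's inequality, the coercive operator $\mathcal S=\mathcal S_0+\varepsilon_1\mathcal M+\varepsilon_2I$ satisfies
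$$-2\langle\mathcal S\chi,\chi'\rangle\le-\tfrac12\|\chi\|^2-\tfrac{\varepsilon_1}2|\chi(0)|^2+c\beta^2.\tag{15}$$

*Step 3: coupling to the differential equation.* Let $\mathcal P_0=\operatorname{diag}(I,\mathcal S)$. For $\zeta\in X_*$ we have $f=B^T\xi$ and $G^T\chi(0)=\mathcal B^*\zeta-F^T\xi$. By (15) and Young's inequality, there is $c_1>0$ such that
$$\begin{aligned}2\langle\mathcal P_0\zeta,\mathcal A^*\zeta\rangle&=2\xi^T\big(A^T\xi+C^T\chi(0)\big)+2\langle\mathcal S\chi,A_1^T\xi-\chi'\rangle\\ &\le-\tfrac14\|\zeta\|^2+c_1|\xi|^2+c_1|\mathcal B^*\zeta|^2.\end{aligned}\tag{16}$$

*Step 4: the separable part.* It remains to cancel $c_1|\xi|^2$. For each coordinate vector $e_j\in\mathbb R^n$, (i) provides a trajectory from $(e_j,0)$ and a time $T_j$ at which its norm is as small as we wish. Replace $z(t)$ and $u(t)$ by their means over $[t,t+h]$, with $h$ small. The new pair is admissible at every $t$, the new $z$ is $C^1$, and $\dot z=\mathcal G(z,u)$. Thus
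$$2\int_0^{T_j}\langle z,\zeta\rangle\langle\mathcal G(z,u),\zeta\rangle\,dt=\langle z(T_j),\zeta\rangle^2-\langle z(0),\zeta\rangle^2.$$
The right side is arbitrarily close to $-\xi_j^2$, uniformly for $\|\zeta\|\le1$.

Replace the integral by a Riemann sum, absorbing the square roots of the weights into the pairs. Then replace each history by a polynomial on each channel that is close in $H^1$ and has the same endpoint values. This preserves admissibility, and both approximations are uniform for $\|\zeta\|\le1$. Summing over $j$, we obtain for any $\eta>0$ finitely many admissible polynomial pairs $(z_k,u_k)$ with
$$2\sum_k\langle z_k,\zeta\rangle\langle\mathcal G(z_k,u_k),\zeta\rangle\le-|\xi|^2+\eta\|\zeta\|^2.$$
The operator $\mathcal P_1=\sum_k\langle z_k,\cdot\rangle z_k\ge0$ is separable, with polynomial $Z$ and no shift part. By (3) and Young's inequality,
$$2\langle\mathcal P_1\zeta,\mathcal A^*\zeta\rangle\le-|\xi|^2+2\eta\|\zeta\|^2+c|\mathcal B^*\zeta|^2.$$
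Take $\eta=1/(16c_1)$. With (16), this gives
$$2\langle(\mathcal P_0+c_1\mathcal P_1)\zeta,\mathcal A^*\zeta\rangle\le-\tfrac18\|\zeta\|^2+c_2|\mathcal B^*\zeta|^2$$
for some $c_2>0$. Hence $\mathcal P=(\mathcal P_0+c_1\mathcal P_1)/c_2$ satisfies (iii). ∎

We next ask when the shifts can be avoided. Call $\mathcal S$ *reducible* if the intervals $[-r_i,0)$ can be cut into finitely many cells so that $\mathcal S$ couples only corresponding points of cells of equal length. Stacking the cells of each length turns such an operator into a multiplier, a familiar device for difference operators (Skubachevskii, 1997). The earlier inversion formulas for delay systems need this form.

**Theorem 7.** Let $G=0$, let $r_1,\dots,r_N$ be rationally independent, and assume statement (i) of Theorem 6. Then (10) has a solution with reducible shift part, separable or not, if and only if
$$DSD^T<S\quad\text{for some }S=\operatorname{diag}(S_1,\dots,S_N)>0,\quad S_i\in\mathbb R^{m_i\times m_i}.\tag{17}$$

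*Proof.* If (17) holds and $\gamma>0$ is small, integration by parts shows that a large multiple of the multiplier $e^{-\gamma s}S$ satisfies (15). Steps 3 and 4 above then give a solution.

Conversely, let $\mathcal P$ solve (10) with reducible $\mathcal S$. By Lemma 2, $\Phi_h$ is compact. Inequality (12) did not use separability, so Lemma 1(b) gives $\mathcal S\ge\varepsilon I$ and
$$\mathcal T_0(h)\mathcal S\mathcal T_0(h)^*\le e^{-\alpha h}\mathcal S.\tag{18}$$
The semigroup $\mathcal T_0^*$ transports $\chi$ to the right. What leaves at $0$ is multiplied by $D^T$ and re-enters at $-\mathbf r$.

Let $l_1,\dots,l_p$ be the distinct cell lengths, and let $S^k(s)\ge\varepsilon I$, $0\le s<l_k$, be the stacked multipliers. Let $\tilde D$ map the values leaving the cells to the values entering them. Testing (18) on functions that stay inside their cells gives $S^k(l_k^-)\le e^{-\alpha l_k}S^k(0)$. Testing it on functions supported within $h$ of the right ends, and letting $h\to0$, gives
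$$\tilde D^T\tilde S\tilde D\le\operatorname{diag}\big(S^k(l_k^-)\big)<\tilde S,\qquad \tilde S=\operatorname{diag}\big(S^k(0)\big).$$

Let $W_1,\dots,W_p$ be unitary operators on a complex Hilbert space. The operator $W=\operatorname{diag}(I\otimes W_k)$ commutes with $\tilde S\otimes I$, so $(\tilde D\otimes I)W$ is similar to a strict contraction. Hence $I-\lambda(\tilde D\otimes I)W$ is invertible for $|\lambda|\le1$. Eliminate all cells except the first of each channel; the eliminated block is unipotent. The Schur complement
$$I-(D^T\otimes I)\operatorname{diag}\big(I_{m_i}\otimes\lambda^{n_i}w_i(W)\big)\tag{19}$$
is then invertible for $|\lambda|\le1$. Here $n_i$ is the number of cells in channel $i$, and $w_i$ is the word in $p$ letters that lists their length classes from last to first.

Regard the $w_i$ as elements of the free group on $p$ letters. The homomorphism that sends letter $k$ to $l_k$ sends $w_i$ to $r_i$. The subgroup generated by the $w_i$ therefore maps onto $\Lambda\cong\mathbb Z^N$. Subgroups of free groups are free, so this one is free of rank $N$. Any $N$ generators of a free group of rank $N$ form a basis (for both facts, see Lyndon and Schupp, 1977).

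Consequently, arbitrary unitaries $U_1,\dots,U_N$ define a representation $w_i\mapsto U_i$ of the subgroup. The induced representation of the whole group gives unitaries $W_k$ such that $w_i(W)$ restricts to $U_i$ on a common reducing subspace.

Now let $\Delta_1,\dots,\Delta_N$ be contractions on $\mathbb C^m$, and take for $U_i$ their unitary dilations in the form of Schäffer (1955). These are block triangular with respect to one decomposition of $\ell^2(\mathbb Z;\mathbb C^m)$, with middle block $\Delta_i$. Every product of the $w_i(W)$ thus compresses to the same product of the $\Delta_i$. By the Neumann series, for small $\lambda$ the inverse of (19) compresses to an inverse of
$$I-(D^T\otimes I)\operatorname{diag}\big(I_{m_i}\otimes\lambda^{n_i}\Delta_i\big).\tag{20}$$
By analytic continuation, (20) is invertible at $\lambda=1$.

Suppose (17) fails. We finish with a separation argument from robust control (see Paganini, 1996). The cone of matrices $S-DSD^T$, with $S\ge0$ block diagonal, contains no positive definite matrix. Hence some nonzero $\Omega\ge0$ satisfies $\Omega_{ii}\le(D^T\Omega D)_{ii}$ in every diagonal block.

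Write $\Omega=\Theta\Theta^T$ with $\Theta$ square, and put $Y=D^T\Theta$. The block rows satisfy $\Theta_i\Theta_i^T\le Y_iY_i^T$, so $\Theta_i=Y_i\Delta_i^T$ for some contractions $\Delta_i$. Then $Y\ne0$ and $Y=D^T\operatorname{col}(Y_i\Delta_i^T)$. This makes (20) singular at $\lambda=1$, a contradiction. ∎

**Remark 8.** The synthesis of Miao et al. (2017) has one delay and $G=0$. It also imposes equality constraints, such as $DS(-r)=S(0)D$, so that $\mathcal P$ preserves the domain of $\mathcal A$. Theorem 6 needs none of these restrictions, and it covers systems whose difference equation is unstable in open loop.

**Remark 9.** The gap between stability and a scaling test such as (17) is well known (Packard and Doyle, 1993). Theorem 7 shows that subdivision and integral kernels do not narrow it at all. The theorem concerns condition (10) on $\mathcal H$. It does not cover other norms, or redundant states of the kind used by Bliman (2002).

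We close with two examples that can be checked by hand. In the first, take $n=1$, one scalar channel, $r=1$, and an irrational $a\in(0,1)$. The operator $(\mathcal U\phi)(s)=\phi(s+a)+\phi(s+a-1)$ is a rotation of $[-1,0)$. Let
$$\mathcal S=I-\tfrac25(\mathcal U+\mathcal U^*),\qquad P=2,\qquad H=\Gamma=Z=1.$$
The Poisson kernel gives $\hat{\mathcal S}$, and then $\hat Z=K=5$ and $M=\begin{bmatrix}2&1\\5&6\end{bmatrix}$. By Theorem 3,
$$\hat{\mathcal S}=\tfrac53\sum_{k\in\mathbb Z}2^{-|k|}\mathcal U^k,\qquad \hat P=\tfrac67,\qquad \hat Q=-\tfrac57,\qquad \hat R=-\tfrac{25}7.$$
The shifts of this inverse are dense in $(-1,1)$.

In the second example, take $n=1$, $A=F=1$, $A_1=0$, $G=0$, and arbitrary $B$ and $C$. Let $m_1=m_2=2$, $r_1=1$, $r_2=\sqrt2$, and
$$D=\begin{bmatrix}0&-1&0&1\\0&0&1&0\\0&-1&0&1\\1&0&0&0\end{bmatrix}.$$
Denote scalar components by superscripts. For $y=Dv$ we have $y^1=y^3$ on $t\ge0$. For $t\ge r_1+r_2$ it follows that
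$$y^1(t)=y^1(t-r_1-r_2)-y^3(t-r_1-r_2)=0.$$
The difference equation thus comes to rest in finite time, and $u=-2x-Bv$ verifies (i). By Theorem 6, condition (10) has a separable solution with finitely many shifts.

On the other hand, (17) is equivalent to $D^TS^{-1}D<S^{-1}$. Let $\sigma_1,\dots,\sigma_4>0$ be the diagonal entries of $S^{-1}$. Testing on $e_1$, $e_3$ and $e_4-e_2$ gives
$$\sigma_4<\sigma_1,\qquad \sigma_2<\sigma_3,\qquad 4(\sigma_1+\sigma_3)<\sigma_2+\sigma_4,$$
which is impossible. By Theorem 7, no solution of (10) has a reducible shift part.

## 5. Conclusions

The inversion formula for separable kernel operators extends to operators with finitely many arbitrary shifts, with a truncation bound of optimal worst-case order. For (1)–(2) with fixed delays, this class makes the convex condition (10) necessary and sufficient for stabilizability, and the inverse yields the feedback. Operators of multiplier type do not achieve this, even after subdivision.

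Condition (10) has finitely many unknowns once the shifts, breakpoints and polynomial degree are fixed. We have not bounded these data in advance, reduced the condition to a semidefinite program, or studied robustness to errors in the delays.

## References

Antonevich, A. and Lebedev, A. (1994). *Functional Differential Equations I: C\*-Theory*. Longman.

Bliman, P.-A. (2002). Lyapunov equation for the stability of linear delay systems of retarded and neutral type. *IEEE Trans. Automat. Control*, 47.

Boyd, S., El Ghaoui, L., Feron, E. and Balakrishnan, V. (1994). *Linear Matrix Inequalities in System and Control Theory*. SIAM.

Braun, A., Auriol, J. and Brivadis, L. (2026). Stabilization of integral difference equations by solving a corona problem. arXiv:2603.18703.

Datko, R. (1970). Extending a theorem of A. M. Liapunov to Hilbert space. *J. Math. Anal. Appl.*, 32.

Demko, S., Moss, W.F. and Smith, P.W. (1984). Decay rates for inverses of band matrices. *Math. Comp.*, 43.

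Flandoli, F., Lasiecka, I. and Triggiani, R. (1988). Algebraic Riccati equations with non-smoothing observation arising in hyperbolic and Euler-Bernoulli boundary control problems. *Ann. Mat. Pura Appl.*, 153.

Gohberg, I. and Kaashoek, M.A. (1984). Time varying linear systems with boundary conditions and integral operators, I. *Integral Equations Operator Theory*, 7.

Gu, K. (1997). Discretized LMI set in the stability problem of linear uncertain time-delay systems. *Int. J. Control*, 68.

Gu, K. (2010). Stability problem of systems with multiple delay channels. *Automatica*, 46.

Hale, J.K. and Verduyn Lunel, S.M. (2002). Strong stabilization of neutral functional differential equations. *IMA J. Math. Control Inform.*, 19.

Jagt, D.S. and Peet, M.M. (2024). $H_\infty$-optimal estimator synthesis for coupled linear 2D PDEs using convex optimization. arXiv:2402.05061.

Kurbatov, V.G. (1999). *Functional Differential Operators and Equations*. Kluwer.

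Lyndon, R.C. and Schupp, P.E. (1977). *Combinatorial Group Theory*. Springer.

Miao, G., Peet, M.M. and Gu, K. (2017). Inversion of separable kernel operators in coupled differential-functional equations and application to controller synthesis. *IFAC-PapersOnLine*, 50(1), 6513–6518.

Packard, A. and Doyle, J. (1993). The complex structured singular value. *Automatica*, 29.

Paganini, F. (1996). *Sets and Constraints in the Analysis of Uncertain Systems*. PhD thesis, Caltech.

Peet, M.M. (2020). A convex solution of the $H_\infty$-optimal controller synthesis problem for multidelay systems. *SIAM J. Control Optim.*, 58. arXiv:1806.08071.

Peet, M.M., Papachristodoulou, A. and Lall, S. (2009). Positive forms and stability of linear time-delay systems. *SIAM J. Control Optim.*, 47.

Rocha Campos, E., Mondié, S. and Di Loreto, M. (2018). Necessary stability conditions for linear difference equations in continuous time. *IEEE Trans. Automat. Control*, 63.

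Schäffer, J.J. (1955). On unitary dilations of contractions. *Proc. Amer. Math. Soc.*, 6.

Shivakumar, S., Das, A. and Peet, M.M. (2022). Dual representations and $H_\infty$-optimal control of partial differential equations. arXiv:2208.13104.

Skubachevskii, A.L. (1997). *Elliptic Functional Differential Equations and Applications*. Birkhäuser.

Trélat, E., Wang, G. and Xu, Y. (2020). Characterization by observability inequalities of controllability and stabilization properties. *Pure Appl. Anal.*, 2.
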